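# The volume of the narrow gorge: how many bits per parameter does a warm start need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm-start guarantees for variational quantum algorithms are usually proved on hypercubes whose radius is inverse polynomial in the number of parameters $m$. Locating such a hypercube takes $\Theta(\log m)$ bits per parameter. We ask how much of this cost comes from the landscape and how much from the shape of the patch. For the hardware-efficient ansatz with $n$ qubits and $L$ layers, we prove that the largest narrow gorge of a fidelity loss occupies a fraction $m^{-\Theta(m/\log L)}$ of parameter space, at every depth from a constant up to $2^{n/50}$. The upper bound holds for all input and target states. It is attained by every target that the ansatz can prepare with $L/\log L$ layers. The same formula gives the volume of the largest patch, of any shape, with non-negligible loss variance. The cost of the cheapest warm start is therefore $\Theta(1+\log n/\log L)$ bits per parameter, which is constant once the depth is a power of $n$. For the standard local loss it is constant throughout the range of depths.

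## I. Introduction

A landscape with a barren plateau [2] can still contain regions where the loss varies appreciably, and a warm start aims to initialize in one. Mhiri *et al.* [1] proved that every point with non-negligible curvature is the centre of such a region, a hypercube of radius $1/(\sqrt m\,\mathrm{poly}(n))$. Related guarantees now cover adiabatic schemes [5] and non-linear losses [6], and there are many inequivalent candidate initializations [7]. From the shrinking of these hypercubes, Ref. [1] argues that initializations will have to become more precise in all parameters at once as problems grow.

A hypercube, however, may be a poor proxy for the set of good parameters, known as the *narrow gorge* [3, 4]. A measure of difficulty that does not depend on shape is the fraction of parameter space that this set occupies. We determine this fraction up to a constant in the exponent.

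Earlier estimates leave a wide range. The hypercubes of Ref. [1] have volume $m^{-\Theta(m)}$, while variance bounds only show that a gorge is exponentially small in $n$ [4]. Stronger upper bounds come from the study of random circuits [8]. For Haar-random brickwork circuits, spectral gaps [9, 10] give $e^{-\Omega(L)}$. For certain block-structured circuits, relative-error designs [11] give $e^{-m/\mathrm{polylog}(m)}$. Li [12] recently improved on spectral-gap arguments with direct small-ball estimates. Those concern closeness to a fixed unitary, which is a much stronger requirement than mapping one input close to one target. We know of no earlier matching bounds for a deep local ansatz.

For the hardware-efficient ansatz of Ref. [1], we show that the answer is $m^{-\Theta(m/\log L)}$. At constant depth the hypercube has the right exponent, and at large depth it overestimates the cost by a factor $\log L$. The lower bound on the volume is a short construction. Most of the work lies in the upper bound, which uses neither a spectral gap nor a design property.

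## II. Preliminaries

*The ansatz.* Place $n$ qubits on a ring and let $V=\prod_j \mathrm{CZ}(j,j+1)$. We study

$$U(\boldsymbol\theta)=R_LV\cdots R_1V,\qquad R_\tau=\prod_{j}e^{-i\theta^y_{\tau,j}Y_j}e^{-i\theta^z_{\tau,j}Z_j},$$

which has $m=2nL$ independent parameters.

*Losses.* For an input $\psi_0$ and a target $\phi$, the global loss is $1-F$, where

$$F(\boldsymbol\theta)=|\langle\phi|U(\boldsymbol\theta)|\psi_0\rangle|^2 .$$

For $\psi_0=\phi=|0^n\rangle$ we also consider the local loss [3]

$$\mathcal L_{\rm loc}(\boldsymbol\theta)=\frac1n\sum_j\langle 0^n|U^\dagger\,\tfrac{1-Z_j}{2}\,U|0^n\rangle .$$

*Volume and information.* We write $\mathrm{vol}$ for the uniform probability measure on $(\mathbb R/2\pi\mathbb Z)^m$. An initialization supported on a set $\mathcal A$ has relative entropy at least $\log_2(1/\mathrm{vol}\,\mathcal A)$ with respect to random initialization, with equality when it is uniform on $\mathcal A$. We call this number the *cost* of $\mathcal A$ in bits.

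*Conventions.* Logarithms are natural unless marked. Throughout,

$$L_0\le L\le 2^{n/50},$$

where $L_0$ is a sufficiently large absolute constant, chosen after all other constants. This also forces $n$ to be large. The constants $c,C>0$ are absolute and may change between statements.

## III. Main results

### A. Overview of the analysis

A circuit can be made to return to its input by cutting the ring into pieces of about $\log L$ qubits. Each piece is small enough to return by chance at acceptable cost, so only a fraction $1/\log L$ of the angles must be set precisely. Section III B carries this out.

Section III C shows that no strategy is substantially cheaper. The proof is a smoothing estimate for high moments of the circuit, applied to blocks of the same size $\Theta(\log L)$. Sections III D and III E treat patches of arbitrary shape and the local loss.

### B. Warm up: a large set of solutions

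Call a target *shallow* if the ansatz prepares it from $|0^n\rangle$ with $L'\le L/\log L$ layers. We allow $L'=0$.

**Proposition 1** (Cutting the ring). *Let $\psi_0=|0^n\rangle$, let $\phi$ be shallow and let $0<\varepsilon<1$. There is a closed set $\mathcal G_\varepsilon$ on which $1-F\le 4m^2\varepsilon^2$, and*

$$\mathrm{vol}\,\mathcal G_\varepsilon\ge(\varepsilon/5)^{Cm/\log L}.$$

*Proof.* Put $b=\lfloor\log_2L\rfloor$ and $L''=L-L'$. Call the sites $0,b,2b,\dots$ *walls*. They cut the ring into at most $2n/b$ segments, each of Hilbert-space dimension at most $L$. We assign *pinned* values to three groups of angles:

- The $y$-angles on walls in the first $L''$ layers are pinned to $0$.
- If $L''$ is even, all $y$-angles of the first layer are pinned to $0$.
- The last $L'$ layers are pinned to values that prepare $\phi$.

In total $O(m/\log L)$ angles are pinned.

Suppose first that they take these values exactly. During the first $L''$ layers the walls stay in $|0\rangle$, so the CZ gates touching them act trivially. Up to a phase, each segment evolves independently from $|0\cdots0\rangle$ by a product

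$$\mathsf Y_{2r+1}\mathsf D_{2r+1}\mathsf Y_{2r}\cdots\mathsf D_2\mathsf Y_1 .$$

Here each $\mathsf Y$ is a layer of uniform $y$-rotations, and each $\mathsf D$ is a diagonal layer of CZ gates and uniform $z$-rotations.

Every factor has the same law as its adjoint. The middle factor $\mathsf Y_{r+1}$ has the law of $\mathsf Y'^\dagger\mathsf Y''$ for two independent copies. Hence the return amplitude of a segment has the law of $\langle\alpha'|\alpha\rangle$, where $\alpha,\alpha'$ are independent and identically distributed unit vectors.

Partition the unit sphere into at most $(5/\varepsilon)^{2L}$ cells of diameter at most $\varepsilon$. By Cauchy–Schwarz, $\alpha$ and $\alpha'$ share a cell with probability at least $(\varepsilon/5)^{2L}$. In that case $|\langle\alpha'|\alpha\rangle|^2\ge1-\varepsilon^2$.

Let $\mathcal G_\varepsilon$ be the event that every segment of this idealized circuit returns with fidelity at least $1-\varepsilon^2$, and that every pinned angle is within $\varepsilon$ of its value. These conditions involve disjoint sets of parameters, so multiplying their probabilities gives the volume bound.

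On $\mathcal G_\varepsilon$, the idealized output is within trace distance $\sqrt n\,\varepsilon$ of $\phi$. Restoring the pinned angles moves it by at most $m\varepsilon$. Thus $\sqrt{1-F}\le2m\varepsilon$. ∎

### C. Matching volume bounds

Our main technical result is proved in Appendices A and B.

**Proposition 2** (High moments of the fidelity). *There are absolute constants $c_1>0$ and $a\in(0,1)$ such that, for all states $\psi_0$ and $\phi$:*

*(a) $\ \mathbb E[F^L]\le e^{-c_1nL}$.*

*(b) If $L\le n^a$, then $\ \mathbb E[F^{\lceil\sqrt n\rceil}]\le n^{-c_1nL/\log L}$.*

**Theorem 1** (Volume of the narrow gorge).

*(i) For all states $\psi_0$ and $\phi$,*

$$\mathrm{vol}\{F\ge2^{-\sqrt n}\}\le m^{-cm/\log L}.$$

*(ii) For $\psi_0=|0^n\rangle$ and every shallow target,*

$$\mathrm{vol}\{F\ge1-1/m\}\ge m^{-Cm/\log L}.$$

*Proof.* Part (ii) is Proposition 1 with $\varepsilon=m^{-2}$.

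For (i), suppose first that $L>n^a$. Markov's inequality and Proposition 2(a) give the bound $2^{L\sqrt n}e^{-c_1nL}\le e^{-c_1nL/2}$. This suffices because $\log m/\log L=O(1)$ in this range.

If $L\le n^a$, Proposition 2(b) gives $2^{2n}n^{-c_1nL/\log L}$. The prefactor is absorbed because $L\ge L_0$, and $\log m\le3\log n$. ∎

For a shallow target, the gorge therefore costs $\Theta(1+\log n/\log L)$ bits per parameter. Up to a constant factor, reaching fidelity $2^{-\sqrt n}$ costs as much as reaching fidelity $1-1/m$.

*Gapped observables.* Corollary 1 of Ref. [1] considers the expectation $\mathcal L$ of an observable $O$ with unique ground state $\phi$, ground energy $\lambda_1$ and gap $\Delta$. There,

$$\Delta(1-F)\le\mathcal L-\lambda_1\le2\|O\|(1-F).$$

So the set $\{\mathcal L\le\lambda_1+\Delta/2\}$ obeys the upper bound of Theorem 1. By Proposition 1, it has volume $m^{-\Theta(m/\log L)}$ when $\psi_0=|0^n\rangle$, $\phi$ is shallow and $\|O\|/\Delta\le\mathrm{poly}(m)$.

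### D. Patches of arbitrary shape

**Corollary 1** (Largest patch with non-negligible variance). *For any input and target, a measurable set $\mathcal A$ with $\mathrm{Var}_{\mathrm{Unif}(\mathcal A)}[F]\ge2^{1-\sqrt n}$ has volume at most $m^{-cm/\log L}$. For $\psi_0=|0^n\rangle$ and every shallow target, some set of volume at least $m^{-Cm/\log L}$ has variance at least $1/9$.*

*Proof.* Since $0\le F\le1$, the mean of $F$ on $\mathcal A$ is at least its variance. Hence $F\ge2^{-\sqrt n}$ on at least a fraction $2^{-\sqrt n}$ of $\mathcal A$. Theorem 1(i) gives the first claim.

For the second, take $\mathcal G_\varepsilon$ with $\varepsilon=m^{-2}$, and enlarge it by all shifts $x$ of one $y$-angle in layer $L''$. The last paragraph of the proof of Proposition 1 gives $|F-\cos^2x|\le2/m$ on each resulting circle. The variance on each circle is thus at least $(8^{-1/2}-2/m)^2\ge1/9$. The law of total variance completes the proof. ∎

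### E. The role of locality

For the local loss, the term $\log n/\log L$ disappears.

**Theorem 2** (Local loss). *There is an absolute constant $\varepsilon_0>0$ such that*

$$e^{-Cm}\le\mathrm{vol}\{\mathcal L_{\rm loc}\le1/L\}\le\mathrm{vol}\{\mathcal L_{\rm loc}\le\varepsilon_0\}\le e^{-cm}.$$

*Proof.* For the lower bound, use $\mathcal G_\varepsilon$ with $L'=0$ and $\varepsilon=L^{-4}$. In the idealized circuit, each $(1-Z_j)/2$ has expectation at most $\varepsilon^2$. Its light cone contains at most $3L^2$ pinned angles. Hence $\mathcal L_{\rm loc}\le\varepsilon^2+3L^2\varepsilon\le1/L$.

For the upper bound, suppose $\mathcal L_{\rm loc}\le\varepsilon_0$. At least half of the output distribution then lies on strings of Hamming weight at most $2\varepsilon_0n$. There are at most $D=e^{nH(2\varepsilon_0)}$ such strings, where $H$ is the binary entropy, so one of them has probability at least $1/(2D)$. Proposition 2(a) and a union bound give volume at most $D(2D)^Le^{-c_1nL}$. For small $\varepsilon_0$ this is at most $e^{-c_1nL/2}$. ∎

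## IV. Discussion

The precision that a warm start requires depends on how it is measured. The hypercubes of Ref. [1] cost a growing number of bits per parameter. For a mildly overparametrized circuit of depth $n^{\Omega(1)}$, the gorge itself has the volume of a hypercube of constant radius. On the other hand, no target and no shape of patch reduces the cost below a constant per parameter. Even for the target $|0^n\rangle$, the total cost grows in proportion to $nL$ until the depth is exponential.

These are statements about volume. The set in Proposition 1 is far from a hypercube, so our results do not decide the conjecture of Ref. [1] on hypercubes of constant radius. They also give no procedure for finding an unknown target. The matching lower bound is proved only for shallow targets, and deeper targets may have smaller gorges. Finally, the constants are not optimized, and our $L_0$ is very large.

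## References

1. H. Mhiri, R. Puig, S. Lerch, M. S. Rudolph, T. Chotibut, S. Thanasilp and Z. Holmes, *A unifying account of warm start guarantees for patches of quantum landscapes*, arXiv:2502.07889.
2. J. R. McClean *et al.*, Nat. Commun. **9**, 4812 (2018).
3. M. Cerezo *et al.*, Nat. Commun. **12**, 1791 (2021).
4. A. Arrasmith, Z. Holmes, M. Cerezo and P. J. Coles, arXiv:2104.05868.
5. R. Puig *et al.*, arXiv:2602.06137.
6. S. Lerch *et al.*, arXiv:2603.14576.
7. A. Kulshrestha *et al.*, arXiv:2606.18515.
8. F. G. S. L. Brandão *et al.*, PRX Quantum **2**, 030316 (2021).
9. C.-F. Chen *et al.*, arXiv:2406.07478.
10. T. Baer and J. Haah, arXiv:2607.20919.
11. T. Schuster, J. Haferkamp and H.-Y. Huang, arXiv:2407.07754.
12. Z. Li, arXiv:2609.17457.
13. J. Haah, Y. Liu and X. Tan, arXiv:2402.05239.
14. W. Beckner, Proc. Amer. Math. Soc. **123**, 1897 (1995).
15. W. Fulton and J. Harris, *Representation Theory* (Springer, 1991).
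16. H. Zhu, R. Kueng, M. Grassl and D. Gross, arXiv:1609.08172.
17. P. Delsarte, Philips Res. Rep. Suppl. **10** (1973).

## Appendix A: Preliminaries for the main proof

We work on $T=2t$ copies of the system. Pauli strings are Hermitian, and their signs will not matter. For a string $P$, let

$$S_P=\sum_{i=1}^TP^{(i)},\qquad w_P=1+\tfrac12|S_P|,$$

where $P^{(i)}$ acts on copy $i$. Averaging $(e^{-i\theta P})^{\otimes T}$ over $\theta$ gives the projector $\Pi_P$ onto $\ker S_P$. We fix an exponent $0<\beta\le1/4$.

### 1. A single rotation

The reduction to $\mathfrak{su}(2)$ below is used for spectral gaps in Refs. [10, 13]. The weighted estimate is a spin analogue of Pitt's inequality [14]. We will need the loss to be quadratic in $\beta$.

**Lemma 1.** *If $P$ and $Q$ anticommute and $P'\in\{P,iPQ\}$, then*

$$\|w_{P'}^{\beta}\,\Pi_Q\,w_P^{-\beta}\|\le e^{136\beta^2}.$$

*Proof.* Up to signs, $S_P/2$, $S_Q/2$ and $S_{iPQ}/2$ are angular momentum operators. All spins are integers because $T$ is even. On an irreducible subspace of spin $j$, the projector $\Pi_Q=|y\rangle\langle y|$ has rank one.

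Rotations about the $Q$ axis fix $y$. So measuring $S_P/2$ or $S_{iPQ}/2$ in $y$ gives an outcome $\mu$ with the same law. Its characteristic function is the Legendre polynomial

$$P_j(\cos x)=\sum_{r=0}^jb_rb_{j-r}e^{i(j-2r)x},\qquad b_r=4^{-r}\binom{2r}{r}\le(r+1)^{-1/2}.$$

Thus each value with $|\mu|\le j/2$ has probability at most $4/(j+1)$. For $\xi=\log\frac{1+j}{1+|\mu|}\ge0$ we obtain

$$\mathbb E\,e^{\xi/2}\le\sqrt2+\frac4{\sqrt{j+1}}\sum_{|\mu|\le j/2}(1+|\mu|)^{-1/2}\le18 .$$

Let $\xi'$ be an independent copy of $\xi$. On this subspace the squared norm in the lemma equals

$$\mathbb E\,e^{-2\beta\xi}\;\mathbb E\,e^{2\beta\xi}=\mathbb E\cosh\big(2\beta(\xi-\xi')\big)\le1+16\beta^2\Big(\mathbb E\cosh\tfrac{\xi-\xi'}2-1\Big).$$

Finally, $\mathbb E\cosh\frac{\xi-\xi'}2=\mathbb Ee^{\xi/2}\,\mathbb Ee^{-\xi/2}\le18$. The squared norm is therefore at most $1+272\beta^2$. ∎

### 2. Levels of a block

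Consider a block of $\ell$ qubits, with $\ell$ even, and put $q=2^\ell$. Call a Pauli string *odd* if it has an odd number of non-identity letters. There are $q(q-1)/2$ odd strings.

Complex conjugation followed by $Y^{\otimes\ell}$ is an antiunitary involution that commutes with $iP$ for every odd $P$. In an orthonormal basis fixed by this involution, these $iP$ form an orthogonal basis of $\mathfrak{so}(q)$.

Decompose the $T$ copies of the block into irreducible representations of $\mathrm{SO}(q)$. The *level* of the representation with highest weight $\lambda\in\mathbb Z^{q/2}$ is $s=\sum_i|\lambda_i|$. We use the following standard facts [15].

- The weights of $\mathbb C^q$ are $\pm e_1,\dots,\pm e_{q/2}$, so only levels $s\le T$ occur.
- All weights at level $s$ have $1$-norm at most $s$. In particular, $\|S_P\|\le s$ there for odd $P$.
- A representation of level $s\le q/4$ occurs in $(\mathbb C^q)^{\otimes s}$.
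- The average of $S_P^2$ over odd $P$ is the normalized Casimir operator, with eigenvalue

$$\mathbb E_{\rm odd}\,S_P^2=\frac1{q-1}\sum_i\lambda_i(\lambda_i+q-2i).\tag{A1}$$

We also need a fourth moment. Its proof uses the stabilizer projectors of Ref. [16] and a positivity argument in the style of Delsarte [17].

**Lemma 2.** *On $s$ copies with $s^{10}\le q$, we have $\|\mathbb E_{\rm odd}S_P^4\|\le100s^2$.*

*Proof.* For a set $I$ of four copies, write $P^I=\prod_{i\in I}P^{(i)}$. Let $R_I$ be its average over all $q^2$ strings. The operators $P^I$ form a group, so $R_I$ is a projector.

If $|I\cap I'|$ is odd, then $P^I$ and $Q^{I'}$ anticommute whenever $P$ and $Q$ do. Hence $R_IQ^{I'}R_I=0$ for $Q\ne1$. It follows that $R_IR_{I'}R_I=q^{-2}R_I$ and $\|R_IR_{I'}\|=1/q$.

Let $v$ be a top unit eigenvector of $\sum_IR_I$, with eigenvalue $x$. Define

$$u_A=\sum_{I\supseteq A}R_Iv,\qquad G_r=\sum_{|I\cap I'|=r}\langle R_Iv,R_{I'}v\rangle,\qquad \sigma_k=\sum_{|A|=k}\|u_A\|^2=\sum_r\binom rkG_r .$$

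Then $\sigma_0=x^2$, $G_4=x$ and $|G_1|+|G_3|\le\binom s4^2/q\le1/576$. Consequently

$$\sigma_1=2\sigma_2+G_1-3G_3-8G_4\le2\sigma_2+1,\qquad\sigma_3\le4x+1 .$$

Cauchy–Schwarz applied to $(4-k)u_A=\sum_{i\notin A}u_{A\cup\{i\}}$ gives $(4-k)^2\sigma_k\le s(k+1)\sigma_{k+1}$. Using $k=0$ and $k=2$,

$$x^2\le\frac s{16}\Big(\frac{3s}2(4x+1)+1\Big),$$

and so $x\le s^2$.

Now expand

$$S_P^4=24\sum_IP^I+(12s-16)\sum_{i<j}P^{(i)}P^{(j)}+3s^2-2s .$$

The average of $P\otimes P$ over all strings is the swap divided by $q$. The average of $S_P^4$ over all strings therefore has norm at most $33s^2$. Each $S_P^4$ is positive and at least a third of the strings are odd, which proves the claim. ∎

Define $W=\mathbb E_{\rm odd}\,w_P^{2\beta}$. This operator preserves every irreducible subspace and satisfies $W\succeq1$.

**Lemma 3.** *At level $s\ge1$ we have $W\succeq s^{2\beta}/q^2$. If $s^{10}\le q$, then also $W\succeq s^\beta/3200$.*

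*Proof.* Since $\|S_P\|\le s$, we have $w_P^{2\beta}\succeq(s/2)^{2\beta}S_P^2/s^2$. By Cauchy–Schwarz, (A1) is at least $2s^2/q^2$. This proves the first bound.

For the second, fix a unit vector in the representation, draw a uniform odd $P$, and let $x$ be the outcome of measuring $S_P$. Since $\lambda_i=0$ for $i>s$, Eq. (A1) gives $\mathbb Ex^2\ge s/2$. Embedding the representation in $s$ copies, Lemma 2 gives $\mathbb Ex^4\le100s^2$. By the Paley–Zygmund inequality, $x^2\ge s/4$ with probability at least $1/1600$. On that event, $(1+|x|/2)^{2\beta}\ge s^\beta/2$. ∎

### 3. Product vectors rarely have low level

Fix disjoint blocks of $\ell$ qubits and a cutoff $s_0$. Let $\Lambda_b$ project onto levels at most $s_0$ in block $b$.

**Lemma 4.** *Let $k\ge2^{10}$ be a power of two with $k^4\le q$. Let $\Psi=\psi_1\otimes\cdots\otimes\psi_T$, where the $\psi_i$ are arbitrary $n$-qubit states. For every set $\mathcal B$ of blocks,*

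$$\langle\Psi|\prod_{b\in\mathcal B}\Lambda_b|\Psi\rangle\le\delta^{|\mathcal B|},$$

*with either of the following choices:*

$$\delta=2^T(2T/k)^{T/8}\quad\text{if }s_0=T/4\text{ and }k\ge2T,\tag{A2}$$

$$\delta=ke^{-T/(32k)}+\big((2s_0+1)\sqrt{8k/T}\big)^k\quad\text{for any }s_0.\tag{A3}$$

*Proof.* *Step 1: Reduction to a random walk.* Consider one block. Group the $q/2$ weight coordinates into $k$ equal classes, and merge the coordinates within each class. Each weight vector of $\mathbb C^q$ then carries a label $z\in\{\pm e_1,\dots,\pm e_k\}$. Let $E_z$ be the projector onto label $z$, which has rank $q/(2k)$.

For $g\in\mathrm{SO}(q)$, measure every copy in the weight basis rotated by $g$. This gives independent labels $z_1,\dots,z_T$. The projector $\Lambda_b$ commutes with $g^{\otimes T}$, and merging coordinates cannot increase a $1$-norm. Hence $\Lambda_b$ is dominated by the projector onto the event

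$$\|z_1+\dots+z_T\|_1\le s_0.\tag{A4}$$

After the measurement, the state is still a product over copies. By induction on $|\mathcal B|$, it suffices to find, for each product state, a $g$ for which (A4) has probability at most $\delta$.

*Step 2: Choice of basis.* Let $\rho$ be the reduced state of one copy and let $g$ be Haar random. The function $\mathrm{Tr}(\rho\, gE_zg^{-1})$ has mean $1/(2k)$ and is $2$-Lipschitz in the Hilbert–Schmidt norm. The Poincaré inequality on $\mathrm{SO}(q)$ states that $\mathrm{Var}f\le2\,\mathrm{Lip}(f)^2/(q-1)$, so the variance is at most $8/(q-1)$.

Call a copy *flat* if all its $2k$ label probabilities lie in $[1/(4k),1/k]$. By Chebyshev's inequality, a copy fails to be flat with probability at most $256k^3/(q-1)\le1/2$. We can therefore fix $g$ so that at least $T/2$ copies are flat.

*Step 3: Proof of (A2).* Reveal the labels of the non-flat copies first. Each later label uses a previously used coordinate with conditional probability at most $2T/k$. Such a repeat lowers the $1$-norm of the sum by at most one, and any other label raises it by one. So (A4) requires at least $T/8$ repeats among the flat copies. A union bound gives (A2).

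*Step 4: Proof of (A3).* The label of a flat copy can be sampled by first tossing a fair coin and, on heads, choosing a uniform label. By a Chernoff bound, every coordinate receives at least $T/(8k)$ uniform labels, except with probability $ke^{-T/(32k)}$.

Condition on everything except the signs of the uniform labels. The $k$ coordinates of the sum are then independent, and each takes any given value with probability at most $\sqrt{8k/T}$. Event (A4) confines each coordinate to at most $2s_0+1$ values. ∎

## Appendix B: Proof of Proposition 2

We cut the circuit into slabs of constant thickness that follow the light cone. Lemmas 1 and 3 show that a slab strongly suppresses the components of a vector on which many blocks have high level. Lemma 4 shows that the remaining components are negligible.

### 1. Removing the fixed gates

We have $VZ_jV=Z_j$ and $VY_jV=A_j$, where $A_j=Z_{j-1}Y_jZ_{j+1}$. Move every $V$ to the end of the circuit and absorb $V^L$ into $\phi$. Site $j$ of layer $\tau$ now carries a rotation generated by $Z_j$, followed by one generated by $Y_j$ if $\tau$ is even and by $A_j$ if $\tau$ is odd.

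All these generators are odd strings. Therefore $\tilde\psi=Y^{\otimes n}\bar\psi$ evolves by the same rotations as $\psi$. The circuit acts on

$$\Psi(\psi)=(\psi\otimes\tilde\psi)^{\otimes t}$$

by its $T$-th tensor power, and $\langle\Psi(\phi)|\Psi(\psi)\rangle=|\langle\phi|\psi\rangle|^{2t}$. Writing $\psi_{\rm out}$ for the random output state,

$$\mathbb E[F^t]\le\|\mathbb E\,\Psi(\psi_{\rm out})\|.\tag{B1}$$

### 2. Cutting the circuit into slabs

Let $\ell=O(\log L)$ be even with $4\ell\le n$, and put $N=\lfloor n/(4\ell)\rfloor\ge n/(8\ell)$. On the sites $0,\dots,n-1$, define $h(j)=\mathrm{dist}(j,4\ell\mathbb Z)$ for $j<4\ell N$, and $h(j)=0$ otherwise. Neighbouring values of $h$ on the ring differ by at most one.

Give the two rotations at site $j$ of layer $\tau$ the index $u=\tau-h(j)$. Sort the rotations by index, keeping the original order in ties. Two rotations can fail to commute only if they share a site, or lie at adjacent sites in different layers. The sorting preserves the order of every such pair, so it does not change the unitary.

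Call the rotations with a given index a *sweep*. Group the sweeps $u=2,3,\dots,L-2\ell$ into consecutive *slabs* of 14 sweeps, leaving any remainder ungrouped. There are at least $L/30$ slabs.

For $0\le b<N$, the sites $4\ell b+\{0,\dots,2\ell-2\}$ form a *stretch*. Its $\ell$ even sites form *block $b$*. Each sweep in a slab visits a stretch from left to right. In sweeps $1,3,\dots,13$ of a slab, odd sites carry $(Z_j,A_j)$ and even sites carry $(Z_j,Y_j)$. In the other sweeps the roles are exchanged.

### 3. Pauli paths through a slab

A *path* starts at some rotation, with that rotation's generator as its current string. At each later rotation whose generator $Q$ anticommutes with the current string $P$, it may keep $P$ or replace it by $iPQ$.

**Lemma 5.** *In any slab, every odd string on block $b$ is the endpoint of a path whose strings stay inside stretch $b$.*

*Proof.* In any three consecutive sweeps, site $j$ meets $Z_j,Y_j,Z_j$ in this order. These moves can turn any non-identity letter into any other. We call this *relettering*.

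Let the desired string have support $p_1<\dots<p_r$, where $r$ is odd and all $p_i$ are even.

*Sweep 1.* Start at $Y_{p_1}$ and multiply in turn by $A_{p_1+1},Y_{p_1+2},A_{p_1+3},\dots,A_{p_r-1}$. Each anticommutes with the current string. The support becomes the whole interval $[p_1,p_r]$.

*Sweeps 2–6.* Reletter to $X$ on the even sites and $Z$ on the odd sites of this interval. In sweep 6, multiply by $A_j$ for every even $j$ in

$$(p_1,p_2]\cup(p_3,p_4]\cup\dots\cup(p_{r-2},p_{r-1}].$$

Each move is allowed, because the letter at $j$ is $X$ and its neighbours are $Z$ or the identity. Exactly the sites $p_1+1,\dots,p_{r-1}+1$ are erased. What remains is $\{p_1\}$ together with the intervals $[p_{i-1}+2,p_i]$.

*Sweeps 7–11.* In each remaining interval, reletter the first site to $Z$, the other even sites to $X$ and the odd sites to $Y$. In sweep 11, the generator $A_{j+1}$ turns an initial pattern $Z_jY_{j+1}X_{j+2}$ into $Y_{j+2}$. The two rotations at site $j+2$ then turn this letter into $X$ and then $Z$. Repeating these moves collapses each interval to its right endpoint $p_i$.

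*Sweeps 12–14.* Reletter to the desired string. ∎

### 4. A smoothing estimate

Let $M=\Pi_{Q_f}\cdots\Pi_{Q_1}$ be the average of a slab on $T$ copies. Choose an odd string $P_b$ on each block, and a path to it as in Lemma 5. Let $D_i$ be the product of $w_P^\beta$ over the current strings $P$ of all paths that have started by rotation $i$, with $D_0=1$. Then

$$D_fM=(D_f\Pi_{Q_f}D_{f-1}^{-1})\cdots(D_1\Pi_{Q_1}D_0^{-1}).$$

A generator meets at most one stretch, so in each factor the weights of all other paths cancel. A factor has norm at most one if a path starts there, because $w_Q^\beta\Pi_Q=\Pi_Q$. It also has norm at most one if the generator commutes with the current string. Lemma 1 bounds every other factor.

At most $28(2\ell+1)\le84\ell$ generators in a slab meet a given stretch. With $C_0=136\cdot84$, we obtain

$$M^\dagger\Big(\prod_bw_{P_b}^{2\beta}\Big)M\preceq e^{2C_0\beta^2\ell N}.$$

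Averaging independently over the $P_b$ gives

$$M^\dagger\Big(\prod_bW_b\Big)M\preceq e^{2C_0\beta^2\ell N}.\tag{B2}$$

### 5. Iterating over slabs

Suppose that $W\succeq K\ge1$ on all occurring levels above $s_0$, and that Lemma 4 holds with $\delta\le1$. Let $\Gamma$ project onto the subspace where at least $N/2$ blocks have level above $s_0$. Then $\prod_bW_b\succeq K^{N/2}\Gamma$, so (B2) gives

$$\|\Gamma M\|\le\gamma:=\big(K^{-1/4}e^{C_0\beta^2\ell}\big)^N .$$

Lemma 4 and a union bound over sets of blocks give, for every state $\psi$,

$$\|(1-\Gamma)\Psi(\psi)\|\le(2^N\delta^{N/2})^{1/2}=(4\delta)^{N/4}=:\eta .$$

Let $v_i$ be the average of $\Psi(\psi)$ over the state $\psi$ after slab $i$, and let $v_0$ be the average just before the first slab. By independence, $v_{i+1}=Mv_i$, where $M$ is the average of the next slab. By convexity, $\|(1-\Gamma)v_{i+1}\|\le\eta$. Hence

$$\|v_{i+1}\|\le\gamma\|v_i\|+\eta .$$

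Rotations outside the slabs average to contractions. If $\gamma\le1/2$, Eq. (B1) therefore yields

$$\mathbb E[F^t]\le\gamma^{L/30}+2\eta.\tag{B3}$$

### 6. Choosing the parameters

*Part (a).* Take $T=2L$, $s_0=T/4$ and $\beta=1/(120C_0)$. Let $q$ be the least power of four with $q\ge T^{10}$, and let $k$ be the power of two in $[T^2,2T^2)$. Then $k^4\le q$ and $\ell\le15\log T$. The assumption $L\le2^{n/50}$ ensures $4\ell\le n$.

Every occurring level $s$ satisfies $s^{10}\le q$, so Lemma 3 allows $K=(T/4)^\beta/3200$. Our choice of $\beta$ gives $e^{C_0\beta^2\ell}\le T^{\beta/8}$. For $L\ge L_0$, this and (A2) yield

$$\gamma\le T^{-\beta N/16}\le\tfrac12,\qquad4\delta\le T^{-T/10},\qquad\eta\le T^{-TN/40}.$$

Since $N\log T\ge n/120$, Eq. (B3) gives $\mathbb E[F^L]\le e^{-c_1nL}$.

*Part (b).* Take $T=2\lceil\sqrt n\rceil$, $s_0=T^{1/4}$ and $\beta=1/4$. Let $k$ be the power of two in $[L,2L)$ and let $q=k^4$, so that $\ell\le7\log L$.

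Lemma 3 allows $K=T^{1/8}/q^2$. Both $q$ and $e^{C_0\beta^2\ell}$ are bounded by a fixed power of $L$. If $a$ is a small enough absolute constant and $L\le n^a$, then $K\ge1$, and (A3) yields

$$\gamma\le T^{-N/40}\le\tfrac12,\qquad4\delta\le T^{-L/5},\qquad\eta\le T^{-LN/20}.$$

Since $N\ge n/(56\log L)$ and $T\ge\sqrt n$, Eq. (B3) gives $\mathbb E[F^{\lceil\sqrt n\rceil}]\le n^{-c_1nL/\log L}$, after decreasing $c_1$ if necessary. ∎
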